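# Filtering over the Permutation Group Requires Factorial Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for identity management replace a posterior over $n!$ permutations by a compact summary, such as its low-order Fourier coefficients. We show that no compact summary is accurate in general, even when tracks mix two at a time, sensors see one track at a time, and the data come from the assumed model. We construct a process on which the Bayes filter recovers all $n$ identities, while every filter with $n!/n^{C}$ bits of memory recovers only $O(1)$ of them, for an absolute constant $C$. It follows that the memory needed to filter $T$ events is $\min\{T,n!\}$, up to polylogarithmic factors. In this process, events may depend on earlier readings. For events fixed in advance, we prove the same factorial bound with sensors that see two tracks, and a bound of $2^{\Omega(n)}$ with a sensor that reads the identity on one track. The bounds are unconditional and allow unlimited computation. In particular, maintaining all marginals of order $n-3\sqrt n$ is not enough.

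**Keywords:** Identity Management; Permutations; Approximate Inference; Memory Lower Bounds; Bandlimiting

## 1 Introduction

A tracker that follows $n$ people loses information when two of them pass close to each other, and gains information when a sensor recognizes one of them. Keeping a belief about who is on which track is the *identity management problem* (Shin et al., 2003). The exact belief is a table of $n!$ numbers, and research on the problem has largely been a search for something smaller to store.

Huang et al. (2008) store the low-frequency Fourier coefficients of the belief and update them without leaving the Fourier domain. They show that one conditioning step is exact at low orders if enough higher orders are kept. They also observe that errors spread over repeated steps, and they propose allocating coefficients adaptively. This leaves a basic question: how much must a filter remember in order to say who is on a given track?

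There are reasons to hope that little is needed. Mixing smooths the belief, and observations remove uncertainty from it. Moreover, we only ask for rough answers about single tracks on typical data, so the dimension of the space of beliefs is not itself an obstacle. To our knowledge, no superpolynomial lower bound was known in this setting.

In this work, we show that a filter must, in the worst case over schedules of events, store nearly as much as the whole event log or the whole table. This applies to Fourier coefficients, factorizations, particles and learned representations alike.

Our proofs hide a secret in the permutation and release a long stream of very weak evidence about it. A filter with little memory cannot accumulate such evidence. The main difficulty is to keep the secret alive, since independent swaps tend to destroy it and observations tend to disclose it. We give two solutions. The first uses feedback to turn independent swaps into correlated ones that disclose nothing. The second uses no feedback. It computes parities by counting people, leaks at a constant rate, and survives the leakage by means of an expander code.

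## 2 Filtering over permutations with bounded memory

Let $\sigma(i)$ be the track of identity $i$, and call $\sigma^{-1}(j)$ the *occupant* of track $j$. Initially $\sigma$ is the identity permutation. There are two kinds of event.

- A *mixing event* $\mathrm{Mix}(j,k)$ exchanges the occupants of tracks $j$ and $k$ with probability $1/2$, independently of the past. Its outcome is hidden.
- An *observation* of track $j$ returns the *reading* $\varphi(\sigma^{-1}(j))$. For the *identity reader*, $\varphi(i)=i$. For the *camera*, $\varphi(i)$ is one of four colors.

Both are special cases of the models in Section 8 of (Huang et al., 2008). The *log* is the sequence of events and readings.

A *fixed schedule* is a list of $T$ events, and it defines a time-inhomogeneous hidden Markov model. In an *adaptive schedule*, each of the $T$ events is a function of the preceding log. In both cases the forward algorithm computes the exact posterior, and we call it the *Bayes filter*. Readings are always generated by the model.

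**Definition 1.** An *$S$-bit filter* reads the log once and keeps a state in $\{0,1\}^S$ between entries. At the end it names an occupant for each track. Its updates and output are arbitrary functions, which may depend on the schedule, the time, and a random string that is not charged to its memory.

### 2.1 Main results

Throughout, $n$ is sufficiently large. We have not optimized constants.

**Theorem 2.** *There is an absolute constant $C$, and for each $n$ an adaptive schedule of at most $n!$ events using the identity reader and the camera, such that:*

1. *the Bayes filter recovers the whole final permutation with probability at least $1-1/n$;*
2. *every filter with at most $n!/n^{C}$ bits names at most $C$ occupants correctly in expectation.*

For comparison, a blind guess names one occupant correctly in expectation. Feedback becomes unnecessary if second-order observation models are allowed.

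**Theorem 3.** *Theorem 2 holds with a fixed schedule if we allow observations whose likelihood depends on the occupants of two tracks.*

Even the most restrictive version of the problem needs exponential memory.

**Theorem 4.** *There is a constant $c>0$, and for each $n$ a fixed schedule of at most $2^n$ events whose only sensor is the identity reader, such that:*

1. *the Bayes filter names the occupant of track 1 with probability at least $0.74$;*
2. *every filter with at most $2^{cn}$ bits does so with probability at most $0.51$.*

In this schedule, elimination leaves just two candidates for track 1. A small filter can thus do little better than toss a coin between them.

The following upper bound is proved in Appendix B.

**Proposition 5.** *For every schedule of $T$ events, some filter with $O(\min\{T\log n,\ n!\log(T\,n!)\})$ bits has, on each track, a success probability within $1/10$ of that of the Bayes filter.*

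**Corollary 6.** *For large $n$ and $T$, the least memory that achieves this accuracy on all adaptive schedules of length $T$ is $\min\{T,n!\}$, up to a factor polylogarithmic in $nT$.*

*Proof.* The upper bound is Proposition 5. For the lower bound, apply Theorem 2 to $n'$ tracks, where $n'\le n$ is largest with $n'!\le T$, and pad the schedule by rereading a known track. We have $n'=O(\log T)$ and $n'!\ge\min\{T,n!\}/(n'+1)$. □

### 2.2 Consequences for bandlimiting

A bandlimited filter of order $k$ stores the Fourier coefficients at the partitions $\lambda$ with $\lambda_1\ge n-k$. These are equivalent to the joint marginals of all $k$-tuples of identities.

**Corollary 7.** *Consider a bandlimited filter of order $k$, with any update and projection rules and at most $e^{\sqrt n/4}$ bits per coefficient. If $k\le n-3\sqrt n$, it fails as in Theorems 2 and 3. For some constant $c'>0$, if $k\le c'n/\log n$, it fails as in Theorem 4.*

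*Proof.* Put $L=n-k$. The number of coefficients is $\sum_{\lambda_1\ge L}d_\lambda^2$, where $d_\lambda$ is the degree of the irreducible at $\lambda$. This is the number of permutations with an increasing subsequence of length $L$ (Schensted, 1961), so it is at most $\binom nL n!/L!$. For $L\ge3\sqrt n$, this is at most $n!\,(e^2n/L^2)^L\le n!\,e^{-\sqrt n/2}$. It is also always at most $n^{2k}$. □

### 2.3 Shuffles

Both constructions need to *shuffle* a set of tracks, that is, to permute its occupants uniformly. The following is proved in Appendix A.

**Lemma 8.** *Any set of tracks can be shuffled to within total variation distance $2^{-n^2}$ by a fixed list of at most $n^9$ mixing events.*

Our schedules have at most $n!$ events. We therefore treat shuffles as perfect, at a total cost in probability of at most $n!\,2^{-n^2}$.

## 3 Accumulating weak evidence

We first describe the problem that we will embed. A secret $x$ is uniform on a finite set $X$, and $f_1,\dots,f_R:X\to\{\pm1\}$ are known *tests*. Given $x$, the signs $y_1,\dots,y_R$ are independent, with
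$$\mathbb E[y_t\mid x]=\varepsilon f_t(x).\tag{3.1}$$
The next lemma is a variant of known memory bounds for learning (see Section 6.2).

**Lemma 9.**

1. *If any two secrets disagree on at least $R/4$ tests, then $x$ can be recovered from $y_1,\dots,y_R$ with error probability at most $|X|e^{-\varepsilon^2R/8}$.*
2. *Suppose the tests form $q$ consecutive blocks of size at most $B$, where $B\varepsilon^2\le1$. Suppose that within each block, for all real $a_t$,*
$$\mathbb E_x\Big(\sum_t a_tf_t(x)\Big)^2\le\kappa\sum_t a_t^2.\tag{3.2}$$
*Let $M$ be the final state of a deterministic one-pass algorithm that reads the signs with $S$ bits of memory. Then the law of $(x,M)$ is within total variation distance $2\sqrt\Delta$ of a product law with $x$ uniform, where*
$$\Delta=q\,(4\kappa\varepsilon^2S+2B^2\varepsilon^4).$$

*Proof.* For part 1, choose the secret that agrees with the most signs, and apply Hoeffding's inequality to each competitor.

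For part 2, let $P_x$ be the law given $x$, and let $P_0$ be the law under independent fair signs. Let $M_j$ be the state after block $j$, and let $L_j$ be the likelihood ratio of $(M_1,\dots,M_j)$ under $P_x$ against $P_0$. Then $L_j=L_{j-1}g_j$, where
$$g_j=\mathbb E_0\Big[\prod_{t\in\text{block }j}(1+\varepsilon f_t(x)y_t)\ \Big|\ M_1,\dots,M_j\Big].$$

The terms of degree at least two in the product have total second moment at most $(1+\varepsilon^2)^B-1-B\varepsilon^2\le B^2\varepsilon^4$. Put $a_t=\mathbb E_0[y_t\mid M_1,\dots,M_j]$, which does not depend on $x$. Under $P_0$, the signs in the block are independent of each other and of the earlier states. Pinsker's inequality therefore gives, in nats,
$$\sum_t\mathbb E_0a_t^2\le2\sum_tI_0(y_t;M_j\mid M_{<j})\le2H_0(M_j\mid M_{<j})\le2S.$$
By (3.2),
$$\mathbb E_x\mathbb E_0(g_j-1)^2\le4\kappa\varepsilon^2S+2B^2\varepsilon^4.$$

Under $P_0$, $(L_j)$ is a martingale. Let $\tau$ be the first $j$ with $L_j>2$, or $q$ if there is none. Orthogonality of the increments gives
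$$\mathbb E_0(L_\tau-1)^2\le4\sum_j\mathbb E_0(g_j-1)^2.$$
Also $(1-L_q)_+\le|L_\tau-1|$ pointwise. Hence $\mathbb E_x\mathbb E_0(1-L_q)_+\le2\sqrt\Delta$. The left side bounds the average total variation distance between the laws of $M$ under $P_x$ and $P_0$. □

## 4 A factorial lower bound

We now realize (3.1) with a secret that is the arrangement of all but $O(1)$ of the people.

Thirty people serve as *helpers*. To the camera, twelve are red, six are blue and twelve are green. Everyone else is gray. The schedule refers to the tracks of gray people by names, called *slots*, which it may reassign according to the log.

Call a procedure *silent* if, conditional on the entire past, the law of its log depends only on the earlier log, and its log is independent of the resulting assignment of gray people to slots. Between procedures, the color on every track is known.

### 4.1 Correlated swaps from independent swaps

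Mixing events are independent, but observations can correlate their outcomes. The desired observations may fail to occur, so we must make failure harmless.

**Example 10.** *Tracks $a,b$ hold a red and a blue helper in an unknown order. Alice, who is gray, is on $a'$, and another red helper is on $b'$. Apply $\mathrm{Mix}(a',b')$, $\mathrm{Mix}(a,a')$ and $\mathrm{Mix}(b,b')$, and point the camera at $a'$ and $b'$.*

*For either order, both readings are red with probability $1/8$. In that case Alice has replaced the red helper in the pair $(a,b)$, and the blue helper has not moved. In any other case we can find Alice again, since she is the only gray person on the four tracks.*

**Lemma 11.** *Given three disjoint pairs of slots, there is a silent procedure with $O(1)$ expected events that exchanges all three pairs or none, according to a fresh fair bit $u$.*

*Proof.* An attempt has three steps and uses only the camera.

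*Step 1.* For $k\in\mathbb Z_{12}$, take a helper $P_k$, red for even $k$ and blue for odd $k$. Let $\alpha_k,\beta_k$ be the tracks of $P_k$ and of a green helper. Apply every $\mathrm{Mix}(\alpha_k,\beta_k)$, then every $\mathrm{Mix}(\beta_k,\alpha_{k+1})$. Observe every $\alpha_k$. The step succeeds if all twelve readings are green.

Success requires a green helper in each pair $(\beta_k,\alpha_{k+1})$. So if the first set of events left $P_k$ on $\beta_k$, it left $P_{k+1}$ on $\beta_{k+1}$. Thus either every $P_k$ went to $\beta_k$, or every $P_k$ went to $\alpha_k$. Call these cases $u=0$ and $u=1$. Each occurs together with success with probability $2^{-24}$. The six pairs $(a_h,b_h)=(\beta_{2h},\beta_{2h+1})$ now all hold (red, blue) if $u=0$, and all hold (blue, red) if $u=1$.

*Step 2.* Let $D_0,\dots,D_5$ be the six gray people. Apply Example 10 to each $D_h$ and $(a_h,b_h)$, using the other six red helpers. All six applications succeed with probability $8^{-6}$, whatever $u$ is. Then $(a_h,b_h)$ holds ($D_h$, blue) if $u=0$ and (blue, $D_h$) if $u=1$.

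If Step 1 or Step 2 fails, observe all the tracks involved. This locates each $D_h$, and we restart with every gray person in their original slot. An attempt succeeds with probability $2^{-41}$.

*Step 3.* For each pair $D_h,D_{h'}$ to be exchanged, apply $\mathrm{Mix}(a_h,b_{h'})$ and $\mathrm{Mix}(a_{h'},b_h)$, and observe these four tracks. Each mixed pair shows gray and blue in a uniform order, independent of $u$. Assign the slot of $D_h$ to the gray track in $\{a_h,b_{h'}\}$, and the slot of $D_{h'}$ to the other gray track. The occupants of the two slots have been exchanged exactly when $u=1$.

Every possible log has the same probability for both values of $u$. The camera does not distinguish people of the same color, so the procedure is silent. □

### 4.2 Hidden bits

A *bit* is a pair of slots occupied by two designated gray people, and its value is their order. We can flip a bit by renaming its slots, and reveal it with the identity reader.

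**Lemma 12.** *With one spare bit and one spare gray person, each of the following can be done silently in $O(1)$ expected events:*

1. *set a bit to $0$, or to a fresh fair value;*
2. *set a bit to a fresh value that is $1$ with probability $1/3$;*
3. *given a control bit $s$, exchange the occupants of two other slots exactly when $s=1$, while retaining $s$.*

*Proof.* Mixing the two slots of a bit gives a fresh fair value. Revealing that value and renaming gives $0$.

For part 2, take a zero bit on slots $1,2$ and the spare person on slot $3$. Apply $\mathrm{Mix}(1,3)$, $\mathrm{Mix}(2,3)$, $\mathrm{Mix}(1,3)$, and read slot 3. The spare person is found there for exactly the three swap patterns $000$, $101$ and $111$, and only the last flips the bit. If someone else is found, read all three slots, rename and retry.

For part 3 we use the copying method of Mizuki and Sone (2009). Set the spare bit to $0$, and apply Lemma 11 to the control, the spare bit and the target pair. Reveal the control. Its value $s\oplus u$ is fair and independent of the past. If it is $1$, exchange the slot names within the spare bit and within the target pair. The spare bit now holds $s$, and the target has been exchanged $s$ times. The spare bit becomes the control, and the old control is set to $0$. □

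### 4.3 Testing a permutation without disclosing it

Besides the helpers, we use a control bit, a spare bit, an *accumulator* bit, the spare person, and one gray *marker*. This makes 38 people.

Let $m$ be the largest odd number at most $n-38$. Take $m$ further gray people on $m$ *data slots*, and let $x(i)$ be the data slot of person $i$. For sets $A_1,\dots,A_m$ of data slots, each of even size, define the test
$$f(x)=(-1)^{\sum_i\mathbb 1\{x(i)\in A_i\}}.\tag{4.1}$$

Arrange the marker's slot and the data slots in a cycle indexed by $\mathbb Z_{m+1}$. A *spin* repeats the following $n^5$ times: draw a fair control bit and, if it is $1$, rotate the occupants by one place. A rotation consists of $m$ controlled exchanges. A *recorded spin* also flips the accumulator at each rotation. Since $m+1$ is even, the accumulator gains the parity of the net rotation in $\mathbb Z_{m+1}$.

Spins are silent. Every nontrivial Fourier coefficient of the law of the net rotation has modulus at most $\cos(\pi/(m+1))^{n^5}\le e^{-n^3}$. The net rotation is therefore within $2^{-n^2}$ of uniform. As with shuffles, we treat it as exactly uniform.

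**Lemma 13.** *For every test (4.1) and every $k\le n^2$, there is a procedure with $O(n^9)$ expected events that leaves $x$ unchanged. One of its readings is a sign $y$, equal to $f(x)$ times a fresh random sign of mean $3^{-k}$. Given the earlier log, the rest of its log is independent of $(x,y)$.*

*Proof.* We first add $\mathbb 1\{x(i)\in A\}$ to the accumulator, for a set $A$ of size $(m+1)/2$. Order the cycle with the marker at position $0$ and $A$ at the odd positions.

1. Repeat a recorded spin followed by reading position $0$, until person $i$ is read.
2. Repeat an unrecorded spin followed by reading position $0$, until the marker is read.

The total rotation in the first loop is minus the starting position of $i$, so its parity is $\mathbb 1\{x(i)\in A\}$. The second loop returns everyone to their original slot. Each of these readings is uniform on the $m+1$ people, conditional on everything before the spin that precedes it. The expected number of spins is $2(m+1)$.

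Any pair of data slots is the symmetric difference of two sets of size $(m+1)/2$. Hence any even set is a symmetric difference of at most $m$ such sets. Starting from zero, at most $m^2$ additions therefore put the exponent of (4.1) in the accumulator.

Finally, add $k$ fresh bits from Lemma 12(2). Reveal the accumulator, and reset it by Lemma 12(1). The reset begins with a mixing event, so its log does not depend on the revealed value. □

### 4.4 Proof of Theorem 2

Let $N=m!$ and $X=S_m$. Draw $R=N$ tests independently, with each $A_i$ an independent uniform even set. For $x\ne x'$ we have $\mathbb Ef(x)f(x')=0$, because a uniform even set meets a given pair in an odd number of points with probability $1/2$. By Hoeffding's inequality, any two secrets disagree on at least $N/4$ tests, except with probability $N^2e^{-N/8}$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. If independent positive semidefinite $N\times N$ matrices have norm at most $1$ and their expectations sum to $I$, then for $v\ge e$ their sum has norm at least $v$ with probability at most $N(e/v)^v$. Apply this to the matrices $f_tf_t^{\mathsf T}/N$ with $v=n^2$. It shows that (3.2) holds with $\kappa=n^2$ for the whole list, with probability $1-o(1)$. Fix a list of tests with both properties.

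Choose $\varepsilon=3^{-k}$ with $n^2/N\le\varepsilon^2<9n^2/N$. The schedule shuffles the data slots, runs Lemma 13 for each test, and then shuffles and reads all the non-data tracks. Its expected length is $O(Nn^9)$. We stop it after exactly $Nn^{12}\le n!$ events, padding with readings of the marker. It is unfinished with probability $O(n^{-3})$.

By Lemma 9(1), the signs determine $x$ except with probability $Ne^{-n^2/8}$. The log also determines which track each slot names. This proves part 1.

For part 2, let $V$ be the log with the $N$ readings $y_t$ deleted. By Lemma 13, $V$ is independent of $(x,y_1,\dots,y_N)$. Fix a completed $V$ and the filter's random string. The filter is then a deterministic $S$-bit algorithm reading the signs.

Take $B=\lceil N/n^{10}\rceil$, so that $q\le n^{10}$ and $B\varepsilon^2\le18n^{-8}$. If $S\le N/n^{20}$, Lemma 9(2) applies with $\Delta=O(n^{-6})$. Under a product law, each guess about a data slot is correct with probability at most $1/m$. The expected number of correct names is therefore at most
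$$(n-m)+1+n\cdot O(n^{-3})\le41.$$
Since $N\ge n!/n^{39}$, the theorem holds with $C=60$. □

### 4.5 Proof of Theorem 3

Keep the same $m$, $k$ and tests, and let the data slots be fixed tracks. Take two further groups of four people, and label each group by $\mathbb F_2^2$. Within a group, the events $\mathrm{Mix}(1,2)$, $\mathrm{Mix}(3,4)$, $\mathrm{Mix}(1,3)$ put a fresh uniform label on its first track.

To perform a test, refresh the two groups alternately, obtaining labels $(p_j,q_j)$ for $1\le j\le m+k$. Along the way, observe
$$p_1,\quad p_1+q_1+g_1,\quad q_1+p_2,\quad p_2+q_2+g_2,\quad\dots,\quad q_{m+k}\pmod 2.$$
For $j\le m$, we set $g_j=\mathbb 1\{j\in A_i\}$, where $i$ is the occupant of data track $j$. For $j>m$, $g_j$ is an independent sensor error of probability $1/3$. Each observation involves at most two tracks.

All the readings but the last are uniform and independent of $x$ and the errors. The sum of all the readings is $\sum_jg_j$, which gives the sign in (3.1). The proof in Section 4.4 now applies, with $V$ the log without the last reading of each test. □

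## 5 An exponential lower bound for fixed schedules

A fixed schedule cannot retry a failed attempt. We instead build operations that always work and occasionally leak. The only sensor in this section is the identity reader, and colors are a bookkeeping device.

### 5.1 Colors from identities

To *paint* a set of tracks with known occupants, shuffle it and declare its occupants to have a new color. To *read a bin*, shuffle a set of painted tracks and read them all. The *content* of the bin is its vector of color counts. After a bin is read, its tracks are unpainted and can be reused.

**Lemma 14.** *Consider a fixed schedule made of paintings, bin readings, and explicit mixing events between painted tracks. The log determines the bin contents. Conversely, the log can be sampled from the contents in one pass with $O(n\log n)$ bits, with the correct joint law with the explicit mixing outcomes. Given those outcomes and the log, the unread people of each color are uniformly arranged on the tracks carrying that color.*

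*Proof.* The members of each color are known when it is painted, so the readings determine the contents.

Now condition on the explicit mixing outcomes. This fixes the route from each painted track to its bin or final track. Each painting assigns the members of its color to these routes by a fresh uniform bijection. A bin therefore shows its colors in uniform order, and the identities of each color are drawn uniformly without replacement. The remaining assignments stay uniform. To sample this process, it suffices to store the colors of the unread people and the positions of the others. □

### 5.2 Parity checks from counting

**Definition 15.** A *parity system* has independent binary *variables*, each equal to $1$ with probability $1/2$ or $1/4$, arranged in *stages* $0,\dots,R$. It has *checks* arranged in *layers* $1,\dots,R+1$. A check in layer $t$ is a set of variables from stages $t-1$ and $t$, and its *value* is their sum modulo 2.

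The system has *degree* $d$ if each check has at most $d$ variables and each variable lies in at most $d$ checks. It has *width* $W$ if each stage and each layer has at most $W$ members. One fair variable $b^*$ in stage $R$ is the *target*.

To describe leakage, we *flag* each variable and each check independently with probability $\delta$. A variable is *exposed* if it is flagged or lies in a flagged check.

**Proposition 16.** *Fix $d\ge2$ and $\delta>0$. Every parity system of degree $d$ and width $W$ can be realized by a schedule as in Lemma 14, on $O_{d,\delta}(W)$ tracks, with $O_{d,\delta}(W)$ operations per stage. The log determines all check values. Exactly two painted tracks remain unread, and one of them is track 1, whose color encodes $b^*$. There is an event $\mathcal E$ of probability $1/2$, independent of the variables, such that:*

1. *The two unread people have different colors on $\mathcal E$, and the same color otherwise.*
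2. *Conditional on $\mathcal E$, the log can be sampled, with the correct joint law with the variables, by a simulator with $O(n\log n)$ bits. The simulator has free access to the flags and the exposed values, and receives the check values one layer at a time.*

*Proof.* **Sources.** Let $\mathbf e_a$ denote the content of one person of color $a$. A *source of type $(a,b)$* is a set of tracks split into a plus part and a minus part. Its mixing events add $\xi(\mathbf e_a-\mathbf e_b)$ to the content of the plus part and subtract it from the minus part. We call $\xi$ its *count*.

For a count with law $\mathrm{Bin}(j,1/2)$, mix $j$ plus tracks of color $b$ in pairs with $j$ minus tracks of color $a$. For a Bernoulli$(1/4)$ count, take minus tracks $1,2$ of colors $a,b$ and a plus track $3$ of color $b$, and apply $\mathrm{Mix}(1,2)$ and $\mathrm{Mix}(2,3)$. A source is *wide* if its count has law $\mathrm{Bin}(Q,1/2)$, where $Q$ is a large constant.

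**Rings.** Let $a_0,a_1,\dots,a_\Lambda=a_0$ be a closed walk on colors, with consecutive colors distinct. Let $g$ be a color outside the walk. For each $k\in\mathbb Z_\Lambda$, take two sources:

- an *inner source* of type $(a_k,g)$, with count $\mu_k$;
- a *port* of type $(a_{k+1},a_k)$, with count $\pi_k$.

Ring bin $k$ consists of the minus parts of inner source $k$ and port $k$, and the plus part of inner source $k+1$. Up to a known constant, its content is
$$(\pi_k-\mu_k)\,\mathbf e_{a_k}+(\mu_{k+1}-\pi_k)\,\mathbf e_{a_{k+1}}+(\mu_k-\mu_{k+1})\,\mathbf e_g.\tag{5.1}$$
The ring bins thus reveal exactly the differences between the $2\Lambda$ counts.

To represent a random integer $\xi$, we give one source the law of $\xi$, call it the *base*, and make all other sources wide. Let $D_\xi$ be the vector of the other counts minus $\xi$. Once $D_\xi$ is known, the plus part of every port carries $\xi$ up to a known shift.

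**Checks.** Layer $t$ uses colors $c_{t-1}$ and $c_t$. Each variable of stage $t$ gets a ring with outside color $g_t$. Its walk starts at $c_t$. It makes an excursion $c_t,c_{t-1},c_t$ for each of its checks in layer $t$, and an excursion $c_t,c_{t+1},c_t$ for each of its checks in layer $t+1$. A variable with no excursions needs no ring.

Each check $F$ in layer $t$ also gets a *slack* $U_F\sim\mathrm{Bin}(Q,1/2)$. It is represented by a ring in stage $t$ with two excursions, both assigned to $F$. Stage $R+1$ contains only slacks.

An excursion supplies two ports of opposite types. The check $F$ has one bin for each type, which collects the plus parts of its ports of that type. Given the ring differences, each of the two bins reveals exactly the integer
$$Y_F=\sum_{b\in F}b+2U_F.$$
Its parity is the value of $F$.

**The target.** The ring of $b^*$ has one extra excursion, $c_R,c_{R+1},c_R$. Its two ports each consist of a single mixed pair, and their plus tracks are never read. One port is the base, with count $b^*$, and its plus track is track 1. The other has an independent fair count $b'$. Let $\mathcal E=\{b'=b^*\}$. The two ports have opposite types, which gives part 1.

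**Timing.** First paint $c_0$. In phase $t=0,\dots,R+1$:

1. paint $c_{t+1}$ and $g_t$, on exactly as many tracks as those colors will ever need;
2. run the sources of stage $t$ and read their ring bins;
3. read the bins of layer $t$.

Apart from the last two tracks, everything painted in phase $t$ is read by phase $t+2$. Hence $O_{d,Q}(W)$ tracks suffice.

**Leakage.** The bin contents are equivalent to the vectors $D_b$ for the variables and the pairs $(Y_F,D_{U_F})$ for the checks. These objects are independent given the variables and $\mathcal E$. On $\mathcal E$, the entry $b'-b^*$ is zero.

Let $\theta=O(Q^{-1/2})$ be the total variation distance between $\mathrm{Bin}(Q,1/2)$ and its shift by one. A ring has at most $4(d+1)$ sources. So the laws of $D_b$ for $b=0$ and $b=1$ are within $4(d+1)\theta$.

Increasing $\sum_{b\in F}b$ by two has the same effect on $(Y_F,D_{U_F})$ as increasing all eight counts in the slack's ring by one. So the laws of this pair for sums of equal parity are within $4d\theta$.

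If at most $d+1$ laws are pairwise within $\zeta$, their pointwise minimum has mass at least $1-d\zeta$. Choose $Q$ so that this mass is at least $1-\delta$ in every case above. Each object can then be sampled as a mixture. With probability $1-\delta$, we use a common law, which depends on nothing for a variable and only on the value for a check. With probability $\delta$, the object is flagged, and we use the residual law, which depends only on exposed variables.

The contents in phase $t$ need only the objects of phases $t-1$ and $t$. Lemma 14 now gives part 2. □

### 5.3 A secret that survives leakage

Write $|w|$ for Hamming weight. We use two standard consequences of the expansion of random regular graphs (Sipser & Spielman, 1996; Hoory et al., 2006). There are constants $d_0$ and $\gamma>0$ such that, for all large even $\ell$, there exist:

- a matrix $H\in\mathbb F_2^{(\ell/2)\times\ell}$, with at most $d_0$ ones in each row and column, such that
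$$|Hw|\ge|w|\quad\text{whenever }|w|\le\gamma\ell;\tag{5.2}$$
- a graph $\Gamma$ on $\{1,\dots,\ell\}$, of degree at most $d_0$, in which every set $A$ of at most $\ell/2$ vertices has at least $|A|$ boundary edges.

Let $\mathcal C=\ker H$ and $B=|\mathcal C|$, so that $2^{\ell/2}\le B\le2^\ell$. Set $R=8\ell\,4^\ell$, which is a multiple of $B$. Let $w_1,\dots,w_R$ run through $\mathcal C$ repeatedly.

Stage $0$ of our parity system is a uniform vector $z^0\in\mathbb F_2^\ell$. Stage $t\ge1$ contains:

- uniform vectors $z^t\in\mathbb F_2^\ell$ and $r^t\in\mathbb F_2^{\ell/2}$;
- a fair bit $\rho^t_E$ for each edge $E$ of $\Gamma$;
- Bernoulli$(1/4)$ bits $e^t_1,\dots,e^t_\ell$.

For $t\le R$, the check values of layer $t$ are the coordinates of
$$u^t=z^t+z^{t-1}+H^{\mathsf T}r^t,\qquad v^t_i=(w_t)_i\,z^t_i+e^t_i+\sum_{E\ni i}\rho^t_E.\tag{5.3}$$
The target is $z^R_{i^*}$, for an index $i^*$ chosen below. Layer $R+1$ reveals every other coordinate of $z^R$. The degree $d$ is constant and the width $W$ is $O(\ell)$.

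The secret is the linear functional $x(w)=\langle w,z^0\rangle$ on $\mathcal C$. The checks $u^t$ carry it forward, since for $w\in\mathcal C$,
$$\langle w,z^t\rangle=x(w)+\langle w,u^1+\dots+u^t\rangle.\tag{5.4}$$
The checks $v^t$ test it weakly, since the edge bits cancel in
$$\sum_iv^t_i=\langle w_t,z^t\rangle+\sum_ie^t_i.\tag{5.5}$$

Put $\eta=\min\{\gamma/2,10^{-3}\}$ and $h=\lfloor\eta\ell\rfloor$. We also draw a flag for the omitted check $\{z^R_{i^*}\}$. This can only expose more, and it makes the law of the exposed set independent of $i^*$.

Call the flags *good* if no stage or layer has more than $h/(3d)$ of them. In that case each stage has at most $h$ exposed variables. A given stage or layer violates the condition with probability at most $2^W\delta^{h/(3d)}$. We fix the constant $\delta$ so that this is at most $8^{-\ell}$. The flags are then good with probability $1-o(1)$.

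Fix good flags, and delete from $\Gamma$ the edges whose stage $t$ bits are exposed. Some component $G_t$ has more than $\ell/2$ vertices. Otherwise, summing the boundaries of the components would show that at least $\ell/2$ edges were deleted. By expansion, the number of vertices outside $G_t$ is at most the number of deleted edges.

We can therefore choose a set $J_t$ of exactly $h$ indices that contains every $i\notin G_t$, and every $i$ for which $z^t_i$ or $e^t_i$ is exposed. Let $J_0$ be the set of exposed indices of $z^0$, and $I_t$ the set of exposed indices of $r^t$. Define
$$V_0=\big(u^1,\dots,u^R;\ \ z^t|_{J_t}\text{ for }0\le t\le R;\ \ r^t|_{I_t}\text{ for }1\le t\le R\big).$$
Although $V_0$ contains exponentially many leaked bits, it says nothing about the secret.

**Lemma 17.** *Given good flags and $V_0$, the secret $x$ is uniform. Moreover, there is a set $K$ of at most $4h$ indices, depending only on the flags, such that each $z^R_i$ with $i\notin K$ is fair given $V_0$ and the other coordinates of $z^R$.*

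*Proof.* Let $\mathcal K$ be the space of $w$ for which $\langle w,z^R\rangle$ is a linear combination of entries of $V_0$. The vector $V_0$ is a linear function of uniform bits. So, given $V_0$, the vector $z^R$ is uniform on a coset of $\mathcal K^\perp$.

Take $w\in\mathcal K$, and let $\lambda_t$ be the vector of coefficients of $u^t$ in such a combination. Put $\lambda_0=0$ and $\lambda_{R+1}=w$. Comparing coefficients of $z^t$ shows that $\lambda_t+\lambda_{t+1}$ is supported in $J_t$, for $0\le t\le R$. Comparing coefficients of $r^t$ shows that $H\lambda_t$ is supported in $I_t$, for $1\le t\le R$.

Suppose $|\lambda_{t-1}|\le h$ and $t\le R$. Then $|\lambda_t|\le2h\le\gamma\ell$, so (5.2) gives
$$|\lambda_t|\le|H\lambda_t|\le h.$$
By induction $|\lambda_R|\le h$, and hence $|w|\le2h$.

By (5.2), nonzero words of $\mathcal C$ have weight greater than $\gamma\ell\ge2h$. Thus $\mathcal K\cap\mathcal C=\{0\}$, and (5.4) shows that $x$ is uniform.

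Let $K$ be the union of the supports of the vectors in $\mathcal K$. A uniform element of $\mathcal K$ has expected weight $|K|/2$, so $|K|\le4h$. For $i\notin K$, the $i$th unit vector lies in $\mathcal K^\perp$, which proves the last claim. □

### 5.4 Proof of Theorem 4

Since $\dim\mathcal C\ge\ell/2$, at least $\ell/2$ indices lie in the support of some word of $\mathcal C$. By averaging, we can choose $i^*$ among them so that
$$\Pr(\text{the flags are good and }i^*\in K)\le8\eta.$$
Apply Proposition 16, with $\ell=\Theta(n)$ small enough that the schedule fits on $n$ tracks and has at most $2^n$ events.

**The Bayes filter.** By (5.4) and (5.5), the log yields signs of the form (3.1), with $f_t(x)=(-1)^{x(w_t)}$ and bias $2^{-\ell}$. Distinct secrets disagree on half the tests. Lemma 9(1) recovers $x$ except with probability $(2/e)^\ell$.

Equation (5.4), applied to a word whose support contains $i^*$, and the last layer then give $b^*$. This is the color on track 1. It identifies the occupant on $\mathcal E$, and leaves two candidates otherwise. The success probability is at least $3/4-o(1)$.

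**Small filters.** Outside $\mathcal E$, Lemma 14 shows that no filter succeeds with probability above $1/2$. Condition on $\mathcal E$ and on good flags.

Choose a vertex $i_t\in G_t$ for each $t$. Let $V_1$ contain, for all $t$:

- the bits $e^t|_{J_t}$;
- all the bits $\rho^t_E$, except those on the undeleted edges of $G_t$;
- the values $v^t_i$ for $i\in G_t\setminus\{i_t\}$.

Because $G_t$ is connected, the withheld edge bits make the values in the last item uniform and independent of all the other variables. So $V_1$ is independent of the $z^t$, the $r^t$ and the remaining noise bits, jointly. Put $V=(V_0,V_1)$ and
$$y_t=(-1)^{x(w_t)+\sum_{i\notin J_t}e^t_i}.$$
By Lemma 17, conditional on $V$, these signs follow (3.1) with a uniform secret and $\varepsilon=2^{-(\ell-h)}$.

The vector $V$ contains all exposed values. It determines every check value in layer $t\le R$ except $v^t_{i_t}$, and that value follows from $V$ and $y_t$ by (5.4) and (5.5).

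Now fix $V$ and all random strings, and feed the output of the simulator of Proposition 16 to a filter with $S\le2^{\ell/4}$ bits. Through layer $R$, this is a deterministic algorithm that reads the signs with at most $2\cdot2^{\ell/4}$ bits. Let $M$ be its state after layer $R$.

Each pass through $\mathcal C$ is a block of $B$ orthonormal tests. So Lemma 9(2) applies with $\kappa=1$ and $q=R/B$, and
$$\Delta\le R\varepsilon^2\Big(\frac{8\cdot2^{\ell/4}}{B}+2B\varepsilon^2\Big)\le8\ell\,4^h\big(8\cdot2^{-\ell/4}+2\cdot4^h2^{-\ell}\big)=o(1).$$
Given $V$ and $x$, the signs are independent of $z^R$. Hence, given $V$, the law of $(z^R,M)$ is within $o(1)$ of a product law in which $z^R$ has its true conditional distribution.

The filter's answer, and the color of the person it names, are functions of $M$, $V$ and the coordinates of $z^R$ other than $i^*$. A correct answer gives $b^*$. If $i^*\notin K$, Lemma 17 bounds the probability of this by $1/2+o(1)$.

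The overall success probability is therefore at most $1/2+8\eta+o(1)\le0.51$. Since $\ell=\Theta(n)$, the theorem follows. □

## 6 Related work

### 6.1 Previous work on compact beliefs

Proposed summaries for identity management include belief matrices (Shin et al., 2003), information matrices (Schumitsch et al., 2005), Fourier coefficients (Kondor et al., 2007; Huang et al., 2008), adaptive factorizations (Huang et al., 2009) and embeddings in a sphere (Plis et al., 2010). Guibas (2008) surveys the problem. Our bounds apply to all of these at finite precision, so a guarantee for any of them must restrict the schedule or the sensors, or measure error differently.

Known positive results for general hidden Markov models have this character. Boyen and Koller (1998) assume contraction and a small error in each projection step. Sharan et al. (2018) show that a short window suffices to predict the next observation, on average over time. Our results concern the hidden state.

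### 6.2 Previous work on the techniques

That weak evidence is hard to accumulate in small memory is known from learning theory (Shamir, 2014; Raz, 2016; Dagan & Shamir, 2018; Garg et al., 2021). The last two papers are closest to Lemma 9, and we do not claim that phenomenon as new. Those works are handed independent samples about a static secret. Our contribution is to generate such samples from pairwise swaps and local readings.

Encoding a bit as the order of two objects, and hiding information by cyclic shifts, come from card-based cryptography (den Boer, 1989). Mizuki and Sone (2009) take a correlated swap as a primitive, whereas Lemma 11 constructs it from independent swaps. Preparing a correlated state by repeated trials and then transferring it to the data is inspired by linear-optical computation (Knill et al., 2001).

Section 5 draws on the theory of leaking circuits. Refreshing a shared secret and using expanders against random leakage appear in (Ishai et al., 2003; Ajtai, 2011). Replacing noisy leakage by occasional full exposure follows Duc et al. (2014).

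## 7 Future research

**Fixed schedules with single-track sensors.** For this case we leave a gap between $2^{\Omega(n)}$ and roughly $n!$. Our construction stores $\Theta(n)$ secret bits, and we do not know whether $\Theta(n\log n)$ bits can be protected without feedback.

**Typical schedules.** Our readings are typical for the model, but our schedules are designed, long, and have large constants. Length is unavoidable, since a short log is its own summary. The theorems do not conflict with the accuracy that Huang et al. (2008) report on camera data. It would be useful to find conditions on the pattern of encounters under which a small filter is provably accurate.

## 8 Conclusions

Pairwise mixing and single-track observations can produce a belief over permutations that cannot be usefully compressed, even for the purpose of naming individual occupants. With adaptive schedules, the memory cost of filtering is $\min\{T,n!\}$ up to polylogarithmic factors. With fixed schedules, it remains factorial for two-track sensors and at least exponential for a single identity reader.

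## References

Ajtai, M. (2011). Secure computation with information leaking to an adversary. *STOC*.

Boyen, X., & Koller, D. (1998). Tractable inference for complex stochastic processes. *UAI*.

Dagan, Y., & Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.

den Boer, B. (1989). More efficient match-making and satisfiability: The five card trick. *EUROCRYPT*.

Duc, A., Dziembowski, S., & Faust, S. (2014). Unifying leakage models: From probing attacks to noisy leakage. *EUROCRYPT*.

Garg, S., Kothari, P. K., Liu, P., & Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. *RANDOM*.

Guibas, L. (2008). The identity management problem: A short survey. *International Conference on Information Fusion*.

Hoory, S., Linial, N., & Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the AMS*, *43*, 439–561.

Huang, J., Guestrin, C., & Guibas, L. (2008). *Inference for distributions over the permutation group* (Technical Report CMU-ML-08-108). Carnegie Mellon University.

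Huang, J., Guestrin, C., Jiang, X., & Guibas, L. (2009). Exploiting probabilistic independence for permutations. *AISTATS*.

Ishai, Y., Sahai, A., & Wagner, D. (2003). Private circuits: Securing hardware against probing attacks. *CRYPTO*.

Knill, E., Laflamme, R., & Milburn, G. J. (2001). A scheme for efficient quantum computation with linear optics. *Nature*, *409*, 46–52.

Kondor, R., Howard, A., & Jebara, T. (2007). Multi-object tracking with representations of the symmetric group. *AISTATS*.

Mizuki, T., & Sone, H. (2009). Six-card secure AND and four-card secure XOR. *Frontiers in Algorithmics*.

Plis, S. M., Lane, T., & Calhoun, V. D. (2010). Directional statistics on permutations. arXiv:1007.2450.

Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*.

Schensted, C. (1961). Longest increasing and decreasing subsequences. *Canadian Journal of Mathematics*, *13*, 179–191.

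Schumitsch, B., Thrun, S., Bradski, G., & Olukotun, K. (2005). The information-form data association filter. *NIPS*.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*.

Sharan, V., Kakade, S., Liang, P., & Valiant, G. (2018). Prediction with a short memory. *STOC*.

Shin, J., Guibas, L., & Zhao, F. (2003). A distributed algorithm for managing multi-target identities in wireless ad-hoc sensor networks. *IPSN*.

Sipser, M., & Spielman, D. (1996). Expander codes. *IEEE Transactions on Information Theory*, *42*, 1710–1722.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, *12*, 389–434.

## A Shuffling with fair swaps

*Proof of Lemma 8.* On $k\le n$ tracks, a *sweep* mixes each of the $D=\binom k2$ pairs once. The $i$th event acts on $L^2(S_k)$ as the orthogonal projection $(I+\tau_i)/2$, where $\tau_i$ is translation by the $i$th transposition.

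Let $f_0$ have mean zero and norm one, and let $f_1,\dots,f_D$ be its successive projections. Put
$$\zeta=1-\|f_D\|^2=\sum_i\|f_i-f_{i-1}\|^2.$$
Then $\|f_0-f_i\|\le\sqrt{D\zeta}$. Since $\tau_if_i=f_i$, we get $\|f_0-\tau_if_0\|\le2\sqrt{D\zeta}$.

Every permutation $\pi$ is a product of fewer than $k$ transpositions, so $\|f_0-\pi f_0\|\le2k\sqrt{D\zeta}$. Averaging over $\pi$ gives $1\le2k\sqrt{D\zeta}$, and hence $\zeta\ge1/(2n^4)$.

After $n^7$ sweeps, the distance from uniform is at most $\sqrt{n!}\,e^{-n^3/4}\le2^{-n^2}$. □

## B Filtering at finite precision

*Proof of Proposition 5.* The readings determine the log and occupy $O(T\log n)$ bits, which gives the first bound.

For the second, run the forward algorithm, and after each event round the belief to a probability vector with denominator $20\,T\,n!$. This changes it by at most $1/(20T)$ in total variation. If a reading has probability zero under the stored belief, proceed arbitrarily.

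Consider a perturbed model in which, after each event, the hidden permutation is moved by a maximal coupling of the unrounded and rounded beliefs. The rounded filter is the exact Bayes filter for this model. The two models can be coupled to agree throughout with probability at least $19/20$, so the success probability of any rule differs between them by at most $1/20$. The rounded filter is optimal in the perturbed model, and is therefore within $1/10$ of optimal in the original one. □
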